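\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}

\title{How Many Labels Does Universal Graph Canonization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sufficient condition of Dong et al.\ for universal graph canonization asks for node labels that are distinct within each graph and that determine adjacency across the whole dataset. Their network spends one input coordinate and one readout matrix on every label. We determine how many labels this condition requires for a worst-case dataset of $N$ graphs with $n$ nodes. For fixed maximum degree $d\ge3$, the answer up to a factor $n^{o(1)}$ is $n$ for $N\le n^{2/d}$, then $(Nn^2)^{d/(2d+2)}$ for $N\le n^{d-1}$, and $n^{d/2}$ beyond. For example, $n$ cubic graphs need $n^{9/8+o(1)}$ labels, where earlier methods give $n^{3/2}$. The construction extends Ruzsa--Szemer\'edi graphs from matchings to arbitrary graphs of bounded degree. Without a degree bound, and for $N\le2^{(1-\varepsilon)n}$ with $\varepsilon>0$ fixed, the answer is $\Theta(\min\{Nn,n^2/\log n\}+n\sqrt N)$.
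\end{abstract}

\section{Introduction}

Message-passing graph neural networks (GNNs) cannot distinguish all non-isomorphic graphs, and positional encodings are a standard remedy. Dong et al.\ \cite{dong} take these encodings from a canonical labeling. They observe that a small edit can change every canonical label, and respond with \emph{universal graph canonization}, which labels an entire dataset at once. Their model, UGC-GNN, rests on a sufficient condition \cite[Section 3.2]{dong}: the nodes of a graph have distinct labels, and two labels that are adjacent in one graph are adjacent in every graph that contains both. We call such a labeling \emph{consistent}.

In their applications the labels are supplied by the data, as names of genes or brain regions. A dataset without such names also has a consistent labeling, since each of its $Nn$ nodes can receive a private label. But UGC-GNN encodes labels as one-hot vectors and learns one readout matrix per label, so this choice shares no readout parameters between graphs. How far the method extends to general datasets therefore depends on how few labels suffice.

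Two techniques give upper bounds for graphs of fixed maximum degree $d$. Combinatorial designs, as used by Gavoille and Jacques \cite{gj}, give $O(n\sqrt N)$ labels. Alon and Nenadov \cite{an} show that $O(n^{d/2})$ labels serve all such graphs at once. To our knowledge, the minimum of these is the best bound previously available. For $d\ge3$, we show that it is too large by a power of $n$ whenever $N=n^\alpha$ with $0<\alpha<d-1$.

We make three contributions. 1) For every fixed $d\ge3$ and every $N$, we determine the worst-case number of labels up to a factor $2^{O((\log n)^{2/3})}$, with a randomized polynomial-time construction. The result extends to bounded-degree classes with a prescribed, attained edge density. 2) As a special case, any $n^{2/d}$ graphs of maximum degree $d$ can be placed as edge-disjoint \emph{induced} subgraphs in a single graph with $n^{1+o(1)}$ nodes, and the exponent $2/d$ is optimal. 3) For unrestricted graphs and $N\le2^{(1-\varepsilon)n}$, we determine the number of labels up to a constant factor. It stays at $\Theta(n^2/\log n)$ while $N$ grows from $n/\log n$ to $(n/\log n)^2$.

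\subsection{Other Related Works}

Consistent labelings are equivalent to induced-universal graphs and to adjacency labeling schemes \cite{knr}. These are usually studied for a whole class. For all $n$-node graphs the optimal size is $(1+o(1))2^{(n-1)/2}$ \cite{moon,alon}. The closest work on families of a given size is \cite{gj}, which obtains $O(n\sqrt N)$ nodes for families of small chromatic number and sublinear pathwidth. Our upper bounds in Section~\ref{sec:dense} use the same design idea. Our counting bound follows the familiar argument that a few small graphs cannot contain all families, as in \cite{hh}.

Our main construction borrows from two sources. The first is the construction of graphs that decompose into large induced matchings, by Ruzsa and Szemer\'edi \cite{rs} and by Alon, Moitra and Sudakov \cite{ams}, which goes back to Behrend \cite{behrend}. Lemma~\ref{lem:gadget} is a variant of their geometric argument. The second is the practice of covering every edge several times by very sparse subgraphs, with one coordinate for each subgraph. It was introduced for universal graphs by Alon and Capalbo \cite{ac} and extended to bounded density in \cite{density}. What we add is a way to combine the two, through a Reed--Solomon code on the dataset, that meets the counting bound.

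\section{Consistent Labelings and Lower Bounds}

Graphs are simple and undirected, $n\ge2$, logarithms have base $2$, and $[u]=\{1,\dots,u\}$. Node features do not enter the condition of \cite{dong}, so we omit them.

\subsection{Labels and Host Graphs}

A dataset is a list of $n$-node graphs $G_i=(V_i,E_i)$, $i\in[N]$, whose node sets are regarded as disjoint.

\begin{defi}[Consistent labeling]
A map $l:\bigcup_iV_i\to[u]$ is consistent if it is injective on each $V_i$ and, for all $v,w\in V_i$ and $v',w'\in V_{i'}$,
\[
l(v)=l(v'),\quad l(w)=l(w'),\quad vw\in E_i\quad\Longrightarrow\quad v'w'\in E_{i'}.
\]
\end{defi}

The \emph{host} of $l$ is the graph on $[u]$ whose edges are the images of the edges in the dataset. Consistency says that $l$ embeds every $G_i$ in the host as an induced subgraph. For a class $\mathcal C$, let $U_{\mathcal C}(n,N)$ be the least $u$ that suffices for every dataset of $N$ graphs from $\mathcal C$ with $n$ nodes. For the class of all graphs we write $U(n,N)$.

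\begin{defi}[Sparse classes]
Let $d\ge2$ and $\delta\ge1$. The class $\mathcal C(d,\delta)$ consists of the graphs of maximum degree at most $d$ in which every subgraph with $k$ nodes has at most $\delta k$ edges. The density $\delta$ is attained if some nonempty member has exactly $\delta$ times as many edges as nodes.
\end{defi}

The class of all graphs of maximum degree at most $d$ is $\mathcal C(d,d/2)$, and $K_{d+1}$ attains its density. Our bounds are expressed through
\[
\Phi_\delta(n,N)=
\begin{cases}
n & \text{if } N\le n^{1/\delta},\\
(Nn^2)^{\delta/(2\delta+1)} & \text{if } n^{1/\delta}\le N\le n^{2\delta-1},\\
n^\delta & \text{if } N\ge n^{2\delta-1}.
\end{cases}
\]

\subsection{A Counting Bound}

A dataset can be recovered from its labels and its host, and the host has no more edges than the dataset. This limits the number of datasets that $u$ labels can serve.

\begin{lemma}\label{lem:count}
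Let $\mathcal F$ be a set of graphs on the node set $[k]$, each with at most $g$ edges, where $g\ge1$. If every list of $N$ members of $\mathcal F$ has a consistent labeling with $u$ labels, then
\[
|\mathcal F|^N\le u^{kN}2^{u^2/2}
\qquad\text{and}\qquad
|\mathcal F|^{1/g}\le e\,u^{k/g}\max\Big\{1,\frac{u^2}{2Ng}\Big\}.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Fix $d\ge2$ and an attained density $\delta\ge1$. Then $U_{\mathcal C(d,\delta)}(n,N)=\Omega(\Phi_\delta(n,N))$ for all $n$ and $N$.
\end{theorem}

Both proofs are in Appendix~\ref{app:lower}.

\section{Optimal Consistent Labelings}

We first match Theorem~\ref{thm:lower} up to a subpolynomial factor, and then turn to graphs of unbounded degree.

\subsection{Sparse Datasets}

Suppose that labels were drawn independently from a set of size $M$. The two labels of a given edge would then reappear together in about $Nn^2/M^2$ other graphs, which suggests $M\approx n\sqrt N$. Almost all of these collisions are with non-edges. We correlate the labels along edges so that such collisions become rarer by a factor of about $M^{1/\delta}$.

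A label will have many coordinates. Each coordinate correlates only the nodes inside small groups, which the next lemma provides.

\begin{lemma}\label{lem:parts}
Let $\delta=p/q$ with integers $p\ge q\ge1$, and let $s\ge2$. Every $G\in\mathcal C(d,\delta)$ has $ps$ partitions of its node set, all with parts of size at most $d^{2s}$, such that the ends of every edge share a part in at least $q(s-1)$ of them.
\end{lemma}

For integer vectors $a,r$ of equal dimension and an integer $j$, put
\[
f(a,r,j)=\big(r+ja,\ \langle a,a\rangle,\ \langle a,r\rangle\big).
\]
In the construction, $a$ belongs to a graph, $r$ to a part, and $j$ to a node.

\begin{lemma}\label{lem:gadget}
If $j\ne k$, $f(a,r,j)=f(b,r',j)$ and $f(a,r,k)=f(b,r'',k)$, then $a=b$ and $r=r'=r''$.
\end{lemma}

Appendix~\ref{app:lemmas} proves these lemmas. The gain comes from Lemma~\ref{lem:gadget}, in which two collisions force three equalities between vectors. The price is two inner products, which take far fewer values than the vectors do. By Lemma~\ref{lem:parts}, every edge enjoys this gain in nearly a $1/\delta$ fraction of the coordinates.

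\begin{theorem}\label{thm:upper}
Fix $d\ge2$ and a rational $\delta\ge1$. For all $n$ and $N$,
\[
U_{\mathcal C(d,\delta)}(n,N)\le\Phi_\delta(n,N)\cdot2^{O((\log n)^{2/3})}.
\]
A labeling of this size can be found in expected time polynomial in $nN$. If $N\le n^{2\delta-1}$, the induced copies of $G_1,\dots,G_N$ in its host are edge-disjoint.
\end{theorem}

The construction is given in Appendix~\ref{app:upper}.

\subsection{Datasets of Unbounded Degree}\label{sec:dense}

For larger degrees, designs are optimal once the graphs have been cut into pieces of a common shape.

\begin{lemma}\label{lem:design}
Let $F_1,\dots,F_z$ be graphs with $w$ nodes in total. Suppose that the nodes of each $G_i$ split into $z$ possibly empty sets, the $x$-th of which induces a copy of an induced subgraph of $F_x$. Then $w\pi$ labels suffice for every prime $\pi\ge\max\{z,\sqrt N\}$. In particular, $O(n(d+\sqrt N))$ labels suffice for maximum degree $d<n$.
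\end{lemma}

\begin{theorem}\label{thm:dense}
\begin{enumerate}
\item[(a)] For fixed $\varepsilon>0$ and $1\le N\le2^{(1-\varepsilon)n}$,
\[
U(n,N)=\Theta\Big(\min\Big\{Nn,\frac{n^2}{\log n}\Big\}+n\sqrt N\Big).
\]
\item[(b)] As $n\to\infty$, we have $U(n,N)=(1+o(1))Nn$ if $N=o(n/\log n)$, and $U(n,N)=(1+o(1))n\sqrt N$ if $n^2\le N\le2^{o(n)}$.
\item[(c)] If $\log(nN)\le d\le\min\{\sqrt N,n/60\}$, then $U_{\mathcal C(d,d/2)}(n,N)=\Theta(n\sqrt N)$, with absolute constants.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:dense}. Part (c) shows that the saving over $n\sqrt N$ disappears already at logarithmic degree.

\section{Comparison with Earlier Bounds}

Table~\ref{tab} lists exponents of $n$ for several dataset sizes. A density bound lowers them further. For example, $K_4$ minus an edge attains $\delta=5/4$, so the worst case for $n$ graphs from $\mathcal C(4,5/4)$ is $n^{15/14+o(1)}$ labels.

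\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
Degree $d$ & $N$ & Private labels & Designs & Whole class \cite{an} & Optimal (this paper)\\
\midrule
3 & $n^{2/3}$ & $5/3$ & $4/3$ & $3/2$ & $1$\\
3 & $n$ & $2$ & $3/2$ & $3/2$ & $9/8$\\
4 & $n^{1/2}$ & $3/2$ & $5/4$ & $2$ & $1$\\
4 & $n$ & $2$ & $3/2$ & $2$ & $6/5$\\
4 & $n^2$ & $3$ & $2$ & $2$ & $8/5$\\
\bottomrule
\end{tabular}
\caption{Exponent of $n$ in the number of labels for $N$ graphs of maximum degree $d$.}
\label{tab}
\end{table}

\section{Conclusion and Discussions}

We have found the optimal exponent for the number of labels that the sufficient condition of \cite{dong} requires on datasets of bounded degree, and the optimal order on unrestricted datasets of size at most $2^{(1-\varepsilon)n}$. These are also the worst-case encoding dimension and number of readout matrices of a UGC-GNN built on that condition.

The results concern this condition only. We make no claim about the stability or accuracy of networks that use our labels, and, as in \cite{dong}, the labels may depend on the whole dataset. The subpolynomial factor in Theorem~\ref{thm:upper} is large at practical sizes, and we do not know whether it can be replaced by a constant.

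\appendix

\section{Proof of Lemma~\ref{lem:count} and Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Preliminary: tokens.}
Let $\delta=p/q$. Every subgraph of $G$ has at most $\delta$ edges per node if and only if each edge can distribute $q$ tokens between its ends so that no node receives more than $p$. Indeed, such a distribution gives $q|E'|\le p|V'|$ for every subgraph $(V',E')$. Conversely, these inequalities are Hall's condition for matching $q$ copies of every edge into $p$ copies of every node, along incidences.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
There are $|\mathcal F|^N$ lists. Each is determined by its labeling, which has at most $u^{kN}$ possibilities, together with its host. With $R=\binom u2$, there are at most $2^R$ hosts, which gives the first inequality. A host has at most $Ng$ edges, so the number of hosts is also at most
\[
\sum_{j\le Ng}\binom Rj\le\big(e\max\{1,R/(Ng)\}\big)^{Ng}.
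\]
Taking $(Ng)$-th roots gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $F\in\mathcal C(d,\delta)$ have $k_0$ nodes and $\delta k_0$ edges. We may assume $n\ge k_0$. Put $c=\lfloor n/k_0\rfloor$. Replace each node of $F$ by $c$ nodes and each edge by an arbitrary perfect matching between the corresponding sets. This gives a set $\mathcal F$ of $(c!)^{\delta k_0}$ graphs with $k=ck_0$ nodes and $g=\delta k$ edges.

These graphs inherit the degrees and the token distribution of $F$. After padding with isolated nodes, they are therefore $n$-node members of $\mathcal C(d,\delta)$. Since $c!\ge(c/e)^c$, Lemma~\ref{lem:count} shows that $u=U_{\mathcal C(d,\delta)}(n,N)$ satisfies
\[
\frac ce\le e\,u^{1/\delta}\max\Big\{1,\frac{u^2}{2N\delta k}\Big\}.
\]
Both $c$ and $k$ are $\Theta(n)$, so either $u=\Omega(n^\delta)$ or $u^{2+1/\delta}=\Omega(Nn^2)$. Together with $u\ge n$, this gives $u=\Omega(\Phi_\delta)$.
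\end{proof}

\section{Proof of Lemma~\ref{lem:parts} and Lemma~\ref{lem:gadget}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:parts}]
Distribute tokens as in Appendix~\ref{app:lower}. Form a bipartite multigraph between the edges and the nodes of $G$, with one link for each token. Its maximum degree is at most $p$, so K\H{o}nig's edge-colouring theorem splits it into $p$ matchings. Every edge of $G$ is covered by exactly $q$ of them.

Fix one matching, and direct each covered edge away from the node matched to it. In the resulting digraph all out-degrees are at most one. Hence each weak component has a node reachable from all its nodes, namely its sink or any node of its cycle. Choose one such node as the root. Colour the arc leaving $v$ by the directed distance from $v$ to the root, modulo $s$. For each of the $s$ colours, delete the arcs of that colour and take the partition into weak components.

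This gives $ps$ partitions, and every edge of $G$ survives in $q(s-1)$ of them. It remains to bound the parts. A simple directed path uses the arc leaving the root at most once. Before and after that arc its colours are consecutive modulo $s$. A path that avoids one colour therefore has at most $2s-1$ arcs. Every part again has a node reachable from all its nodes, so its size is at most $1+d+\dots+d^{2s-1}\le d^{2s}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Subtracting $r+ja=r'+jb$ from $r+ka=r''+kb$ gives
\[
(k-j)(a-b)=r''-r'.
\]
The third entries of $f$ give $\langle b,r'\rangle=\langle a,r\rangle=\langle b,r''\rangle$. Taking the inner product of the display with $b$ thus yields $\langle a,b\rangle=\langle b,b\rangle$. The second entries give $\langle a,a\rangle=\langle b,b\rangle$. Hence $\|a-b\|^2=0$, and the first entries now give $r=r'=r''$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

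\paragraph{Preliminary 1: the local lemma.}
Consider finitely many bad events determined by independent random variables. Suppose that, for every bad event, the probabilities of the bad events sharing a variable with it, itself included, sum to at most $1/4$. Then some outcome avoids all bad events, and resampling finds one after an expected number of steps at most the number of events. This is the theorem of Moser and Tardos \cite{mt} with weights $x(A)=2\Pr[A]$.

\paragraph{Preliminary 2: parameters and random variables.}
Write $\delta=p/q$ and $\Phi=\Phi_\delta(n,N)$. Implicit constants depend only on $d,p,q$. For an integer $s\ge\max\{2,p\}$, to be chosen at the end, put
\[
T=ps,\qquad B=d^{2s},\qquad X=\{0,\dots,2^s-1\}^s,\qquad m=|X|=2^{s^2},\qquad M=m^T.
\]
We will have $M\ge\Phi$.

For every graph take the $T$ partitions of Lemma~\ref{lem:parts}. Call two distinct nodes of a graph \emph{related} if they share a part in at least one partition. Adjacent nodes are related, and each node has fewer than $TB$ relatives. Greedy colouring provides, in every graph,
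\begin{itemize}
\item a proper colouring $j$ with values in $\{0,\dots,d\}$;
\item a colouring $h$ with $(TB)^2$ values that is injective on every set consisting of a node and its relatives.
\end{itemize}
For every graph, every $t\in[T]$ and every part of its $t$-th partition, draw an independent uniform vector from $X$. Let $r_t(v)$ be the vector of the part containing $v$.

Each bad event below is specified by at most four nodes and depends only on their vectors. The \emph{load} of a node is the total probability of the bad events in whose specification it appears. Two events share a variable only if they contain equal or related nodes. The local lemma therefore applies once every load is at most $1/(16TB)$.

\paragraph{Part one: $N\le n^{2\delta-1}$.}
Identify $X$ with the field of order $m$ by any bijection, and fix $T\le m$ distinct field elements. Give the graphs distinct polynomials of degree less than $\kappa$, where $\kappa\ge1$ is least with $m^\kappa\ge N$. Let $a_{i,t}\in X$ be the value of the $i$-th polynomial at the $t$-th element. For all $i$ and $J\subseteq[T]$,
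\begin{equation}\label{eq:code}
\#\{i'\ne i:\ a_{i',t}=a_{i,t}\text{ for all }t\in J\}\le m^{\kappa-|J|}\le Nm^{1-|J|}.
\end{equation}
This follows by interpolation, and the set is empty if $|J|\ge\kappa$. From now on the $a_{i,t}$ are treated as integer vectors. Label $v\in V_i$ by
\[
l(v)=\Big(j(v),\ h(v),\ \big(f(a_{i,t},r_t(v),j(v))\big)_{t\in[T]}\Big).
\]
The first entry of $f$ takes at most $(d+1)^sm$ values, and each inner product takes at most $s4^s$ values. The number of possible labels is therefore at most
\[
(d+1)(TB)^2\big((d+1)^s\,m\,s^2\,16^s\big)^T=M\,2^{O(s^2)}.
\]

There are two kinds of bad events. The first is $l(v)=l(w)$ for distinct unrelated nodes of one graph. Given the vectors of $w$, this determines every $r_t(v)$, so its probability is at most $1/M$. Related nodes already differ in $h$.

The second is $l(v)=l(v')$ and $l(w)=l(w')$, where $(v,w)$ is an ordered edge of $G_i$ and $v',w'$ are distinct nodes of another graph $G_{i'}$. It requires $j(v)=j(v')\ne j(w)=j(w')$. Let $J$ be the set of $t$ for which $v$ and $w$ share a part, so that $|J|\ge q(s-1)$. Different coordinates $t$ use independent variables, and we bound them separately.
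\begin{itemize}
\item If $t\notin J$, then $r_t(v)$ and $r_t(w)$ are independent, and both are forced by the vectors of $G_{i'}$. The probability is at most $m^{-2}$.
\item If $t\in J$, Lemma~\ref{lem:gadget} forces $a_{i,t}=a_{i',t}$ and $r_t(v)=r_t(v')=r_t(w')$. The probability is at most $m^{-1}$, and at most $m^{-2}$ if $v'$ and $w'$ are unrelated.
\end{itemize}
So the event is impossible unless $a_{i,t}=a_{i',t}$ for all $t\in J$. Its probability is at most $M^{-2}$ if $v',w'$ are unrelated, and at most $m^{|J|}M^{-2}$ if they are related.

Now fix a node $x$. There are at most $2^T$ choices of $J$. For each of them, \eqref{eq:code} leaves at most $Nm^{1-|J|}$ choices for the graph that does not contain $x$. Given that graph, at most $2dn^2$ quadruples $(v,w,v',w')$ have $x\in\{v,w\}$, and at most $2dn^2$ have $x\in\{v',w'\}$. If $v',w'$ must be related, each count is at most $2dTBn$. Hence the load of $x$ is at most
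\begin{align*}
&\frac nM+\sum_{J:\,|J|\ge q(s-1)}Nm^{1-|J|}\cdot\frac{4dn^2+4dTBn\,m^{|J|}}{M^2}\\
&\qquad\le\frac nM+2^{O(s^2)}\Big(\frac{Nn^2}{M^{2+1/\delta}}+\frac{Nn}{M^2}\Big),
\end{align*}
where we used $m^{qs}=M^{1/\delta}$.

In the present range, $n\le\Phi$ and $Nn^2\le\Phi^{2+1/\delta}$. Moreover, $N\le n^{2\delta-1}$ is equivalent to $Nn\le(Nn^2)^{2\delta/(2\delta+1)}$, so $Nn\le\Phi^2$. Every load is thus at most $2^{O(s^2)}\Phi/M$.

If no bad event occurs, then $l$ is injective on each graph, and the two labels of an edge occur together in no other graph. So $l$ is consistent and the copies are edge-disjoint.

\paragraph{Part two: $N>n^{2\delta-1}$.}
Here we use
\[
l(v)=\Big(h(v),\ \{h(w):w\text{ adjacent to }v\},\ (r_t(v))_{t\in[T]}\Big),
\]
which has at most $M2^{O(s)}$ possible values. A bad event is that two distinct unrelated nodes of one graph have equal vectors in at least $q(s-1)$ coordinates. Since $\Phi=n^\delta$, every load is at most
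\[
n\,2^Tm^{-q(s-1)}=2^{O(s^2)}(\Phi/M)^{1/\delta}.
\]
Suppose that no bad event occurs. Related nodes differ in $h$ and unrelated nodes differ in some vector, so $l$ is injective on each graph. Distinct nodes $v,w$ of a graph are adjacent if and only if their vectors agree in at least $q(s-1)$ coordinates and $h(w)$ belongs to the set stored at $v$. Indeed, the first condition makes $w$ a relative of $v$, and $h$ is injective on those relatives. This test uses only the two labels, so $l$ is consistent.

\paragraph{Choice of $s$.}
In both parts, all loads are at most $1/(16TB)$ once $M\ge2^{Cs^2}\Phi$, for a suitable constant $C$. Take the least $s\ge\max\{2,p\}$ with this property. Since $M=2^{ps^3}$ and $\Phi\le n^\delta$, we have $s=O((\log n)^{1/3})$. Minimality gives $M\le2^{O(s^2)}\Phi$, which proves the bound on the number of labels.

The partitions come from bipartite matching, and the field has size $n^{o(1)}$. There are polynomially many bad events, each testable in polynomial time. Preliminary 1 therefore gives the running time. \qed

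\section{Proof of Lemma~\ref{lem:design} and Theorem~\ref{thm:dense}}\label{app:dense}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Give the graphs distinct pairs $(a_i,b_i)\in\mathbb F_\pi^2$. If a node of $G_i$ corresponds to the node $y$ of $F_x$, label it $(x,y,a_ix+b_i)$. This uses at most $w\pi$ labels and is injective on each graph. For two labels with the same $x$, adjacency is determined by $F_x$. Two labels with different $x$ determine $(a_i,b_i)$, so they occur together in at most one graph. The labeling is therefore consistent.

A graph of maximum degree $d<n$ has a proper $(d+1)$-colouring. Its colour classes can be cut into at most $2(d+1)$ independent sets of size at most $\lceil n/(d+1)\rceil$. So we may take edgeless graphs $F_x$ with $z=2(d+1)$ and $w\le4n$, and choose $\pi$ by Bertrand's postulate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
In (a) and (b) we may assume that $n$ is large.

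\emph{Upper bounds in (a) and (b).} Private labels give $U\le Nn$. Next, let $s=\lfloor\frac14\log n\rfloor$. By the Erd\H{o}s--Szekeres bound on Ramsey numbers, any set of at least $\sqrt n\ge4^s$ nodes contains a clique or an independent set of size $s$. Removing these repeatedly splits any graph into at most $n/s$ cliques of size $s$, at most $n/s$ independent sets of size $s$, and at most $\sqrt n$ single nodes. Lemma~\ref{lem:design} applies with $w\le3n$ and $z=O(n/\log n)$, and gives $U=O(n^2/\log n+n\sqrt N)$. If $N\ge n^2$, take instead $z=n$ single nodes and a prime $\pi=(1+o(1))\sqrt N$ with $\pi\ge\sqrt N$. This gives $U\le(1+o(1))n\sqrt N$.

\emph{Lower bounds in (a) and (b).} Apply the first inequality of Lemma~\ref{lem:count} to all graphs on $[n]$. It gives $U^2\ge Nn(n-1-2\log U)$. Consequently
\[
U^2\ge Nn\,(n-1-2\log n-\log N),
\]
by substitution if $U\le n\sqrt N$, and trivially otherwise. So $U=\Omega(n\sqrt N)$ for $N\le2^{(1-\varepsilon)n}$, and $U\ge(1-o(1))n\sqrt N$ for $N\le2^{o(n)}$.

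Now let $t=\lceil5\log n\rceil$ and $N'=\min\{N,\lfloor n/t\rfloor\}$, and draw $N'$ independent uniformly random graphs. The probability that two of them have a common induced subgraph on $t$ nodes is at most $n^2\cdot n^{2t}2^{-\binom t2}=o(1)$. Fix an outcome with no such pair. In a consistent labeling any two of these graphs share fewer than $t$ labels, so
\[
U\ge N'n-\binom{N'}2t\ge\frac{N'n}2.
\]
This is $\Omega(\min\{Nn,n^2/\log n\})$. The middle expression is $(1-o(1))Nn$ when $N=o(n/\log n)$.

\emph{Part (c).} The upper bound is Lemma~\ref{lem:design}. For the lower bound put $c=\lfloor n/2\rfloor\ge30d$, and let $\mathcal F$ consist of all unions of $d$ perfect matchings between two fixed sets of $c$ nodes. Each union arises from at most $d^{cd}$ lists of matchings, so $|\mathcal F|\ge(c!)^d/d^{cd}\ge(c/(ed))^{cd}$.

The optimum $u$ is at most $nN\le2^d$, so $u^{2/d}\le4$. Lemma~\ref{lem:count} with $k=2c$ and $g=cd$ gives
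\[
\frac c{ed}\le4e\max\Big\{1,\frac{u^2}{2Ncd}\Big\}.
\]
Since $c/d\ge30>4e^2$, the maximum is its second term. Hence $u^2\ge Nc^2/(2e^2)$.
\end{proof}

\end{document}
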